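# Fusing Ellipsoids Does Not Accelerate the Distributed Ellipsoid Algorithm: A Tight Worst-Case Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the distributed ellipsoid algorithm of Chamanbaz, Notarstefano and Bouffanais, a processor keeps the smallest ellipsoid it receives and discards the others. We ask how much can be gained by combining them instead. We consider all algorithms in which processors apply minimum-volume cuts with their own constraints and fuse ellipsoids by convex combination of the defining quadratics. Memory, bandwidth and local computation are unlimited, and schedules and weights are arbitrary.

Let $d$ be the dimension, $R$ the initial radius and $r\le R/(4d)$ the radius of a feasible ball. For $10\le m\le d/8$, we construct a problem with $m$ half-spaces, held by different processors, on which every such algorithm needs $\frac{md}{20}\ln\frac{R}{4dr}$ rounds on every network. One processor holding all the half-spaces needs at most $md\ln\frac Rr$ cuts. For $n\ge d\ge80$ processors, connectivity period $L$ and $R/r\ge16d^2$, the worst-case round complexity of the class is $\Theta(nLd^2\ln\frac Rr)$, and keeping the smallest ellipsoid attains it. An $\Omega(md\ln\frac Rr)$ bound also holds for synchronous exact Löwner–John fusion on the complete graph, when $R/r$ exceeds a fixed power of $d$.

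## I. INTRODUCTION

An ellipsoid is a convenient message for distributed feasibility problems, because its size does not depend on how many constraints it summarizes. In [1], each processor cuts its ellipsoid with a violated local constraint and then adopts the smallest ellipsoid in its neighborhood. The analysis there yields convergence in $O(nLd^2\ln(R/r))$ rounds (Proposition 1 below). This rule looks wasteful: if $n$ processors cut the same ellipsoid, only one cut survives.

The standard way to use all the cuts is to *fuse* the ellipsoids, by taking a convex combination of their defining quadratics. This operation goes back to set-membership estimation [2]. It is closely related to covariance intersection [3], and it gives the best outer bound on an intersection that the S-procedure certifies [4]. Distributed outer approximation of intersections of ellipsoids is studied in [5], [6]. One might hope that fusion among $d$ processors would reduce $d^2$ to $d$.

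Existing lower bounds do not rule this out. Slow examples for the sequential deep-cut method are classical [7], [8], and further computational evidence appears in [9]. However, they concern a single chain of cuts. Section V shows that on a box example of the classical kind, fusion does save a factor of order $d$. Lower bounds for unrestricted protocols concern rounds for planar linear programs [10] or the total number of bits [11], and do not give a round bound quadratic in $d$.

In this paper we show that, in the worst case, fusion saves only a constant factor. The bound holds on one explicit, strictly feasible instance, even if every operation is chosen with full knowledge of that instance. To our knowledge, it is the first round lower bound for ellipsoid methods with fusion.

Volume cannot measure progress here, since a single fusion can reduce it enormously. Moreover, a processor can mix in an old ellipsoid to make its constraint violated again, and so can cut arbitrarily often without communicating. We therefore construct two *convex* invariants in the space of quadratics. The first keeps a fixed feasible point deep inside every ellipsoid. The second keeps a slowly shrinking simplex inside every ellipsoid. Describing ellipsoids by weights on the constraints follows Burrell and Todd [12]. Protecting a shrinking set of infeasible points is an idea from lower bounds on cutting-plane rank [13].

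Section II fixes notation and Section III defines the class of algorithms. Section IV proves the lower bounds. Section V gives the example on which fusion helps, and Section VI concludes.

## II. PROBLEM FORMULATION AND PRELIMINARIES

We use the setting of [1]. There are $n$ nodes, which in round $t$ communicate along a set $\mathcal E(t)$ of directed edges.

**Assumption 1 (Connectivity):** The edges of any $L$ consecutive rounds form a strongly connected graph.

Node $i$ has a constraint $f_i(\theta,q)\le0$, convex in $\theta\in\mathbb R^d$, where $q$ is uncertain. The set $\Theta$ consists of the points satisfying all constraints for all $q$.

**Assumption 2 (Strict feasibility):** $\Theta$ contains a ball of radius $r$ and lies in a ball $\mathbf E_1$ of radius $R$ known to all nodes.

Our hard instance does not depend on $q$. The randomized verification of [1] is then exact, and a point with violation probability below one is feasible. Hence the lower bounds apply for every accuracy level $\varepsilon<1$.

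For an ellipsoid $\mathbf E$ with center $c$ and shape matrix $P$, write
$$\psi_{\mathbf E}(\theta)=(\theta-c)^TP^{-1}(\theta-c)-1 .$$
For a half-space $\mathcal H=\{s\ge0\}$ with $s$ affine, put
$$U=\max_{\mathbf E}s,\qquad h=U-s(c),\qquad \alpha=-s(c)/h .$$
The *cut* of $\mathbf E$ with $\mathcal H$ is the minimum-volume ellipsoid $\mathbf E^+\supset\mathbf E\cap\mathcal H$, and $\alpha$ is its depth. If $\alpha\le-1/d$, then $\mathbf E^+=\mathbf E$. Otherwise we use the classical formulas [7], [8] in the following form.

**Lemma 1 (Cut):** If $-1/d<\alpha<1$, then
$$\eta\,\psi_{\mathbf E^+}=\psi_{\mathbf E}+\gamma\,\frac{s(s-U)}{h^2},\tag{1}$$
where
$$\eta=\frac{d^2(1-\alpha^2)}{d^2-1},\qquad 1+\gamma=\frac{(d+1)(1+\alpha)}{(d-1)(1-\alpha)}>1 .$$
The new center $c^+$ and the new half-width $h^+$ satisfy
$$s(c^+)=\frac{U}{d+1}=\frac{h^+}{d}.\tag{2}$$
If $\alpha\ge0$, the volume is multiplied by at most $e^{-1/(2(d+1))}$.

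To compare with the usual statement, take $\mathbf E$ to be the unit ball and $s=\theta_1-\alpha$. Completing the square in (1) gives the familiar center $\frac{1+d\alpha}{d+1}e_1$, first semi-axis $\frac{d(1-\alpha)}{d+1}$ and remaining semi-axes $\sqrt\eta$.

A *fusion* of ellipsoids $\mathbf E^{(1)},\dots,\mathbf E^{(k)}$ is the set
$$\Big\{\theta:\ \sum_l\pi_l\,\psi_{\mathbf E^{(l)}}(\theta)\le0\Big\},$$
where $\pi$ is a probability vector. It contains their intersection.

## III. DISTRIBUTED CUT-AND-FUSE METHODS

We study every algorithm that fits the following template.

---
**Algorithm 1** Cut-and-fuse template at node $i$

**Initialization:** Store $\mathbf E_1$.

**In each round:**

(i) **Local computation.** Perform any finite sequence of the following operations, and store the results.
- Cut a stored ellipsoid whose center violates the local constraint, using the half-space obtained by linearizing $f_i$ at that center.
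- Fuse any stored ellipsoids, with any weights.

(ii) **Communication.** Send any stored ellipsoids to the out-neighbors, and store those received.

---

The choices may be randomized and may depend on the entire instance. An algorithm *succeeds* once some node stores an ellipsoid whose center is in $\Theta$. Neither agreement nor detection of success is required.

The method of [1], which we call the *selection algorithm*, makes at most one cut per node and round, and puts all fusion weight on the ellipsoid of least volume. We assume that ties are broken by a fixed order and that a node tests each new ellipsoid it holds.

**Remark 1 (Scope):** The template includes optimized weights, repeated pairwise fusion, and damped cuts, which are fusions of $\mathbf E$ with $\mathbf E^+$. It excludes other cut formulas, such as two-sided cuts. It also excludes methods that exchange the constraints themselves, such as [14]. Our bounds concern this class, not arbitrary protocols.

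The volume argument of [1] gives the following round bound.

**Proposition 1:** Let Assumption 1 hold, and suppose that every ellipsoid produced has volume at least $e^{-\Lambda}\mathrm{Vol}(\mathbf E_1)$. Within $2nL(1+2(d+1)\Lambda)$ rounds, the selection algorithm reaches a common ellipsoid whose center has passed every node's test. Under Assumption 2, one can take $\Lambda=d\ln(R/r)$.

*Proof:* Let $V$ be the least volume in the network at some time. After $(n-1)L$ rounds, every node has volume at most $V$. If a cut occurs in the next $(n-1)L+1$ rounds, the least volume falls to at most $e^{-1/(2(d+1))}V$. Otherwise the least ellipsoid reaches every node and passes every test. The first case occurs at most $2(d+1)\Lambda$ times. ∎

## IV. ANALYSIS OF CUT-AND-FUSE METHODS

The following is our main result.

**Theorem 1 (No parallel speedup):** Let $10\le m\le\min\{n,d/8\}$ and $R/r\ge4d$, and set
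$$k^*=\frac{md}{20}\ln\frac{R}{4dr}.$$
There is an instance satisfying Assumption 2, in which each of $m$ nodes holds one half-space intersected with $\mathbf E_1$ and the other nodes hold $\mathbf E_1$, with the following properties.

(i) On every network, every cut-and-fuse algorithm needs at least $k^*$ rounds to succeed.

(ii) If $n>m$, there is a network satisfying Assumption 1 on which every cut-and-fuse algorithm needs at least $(n-m)L(k^*-1)$ rounds.

(iii) A single processor that cuts with violated constraints, in any order, succeeds within $md\ln(R/r)$ cuts. The selection algorithm succeeds within that many rounds on the complete graph, and within $O(nLmd\ln(R/r))$ rounds under Assumption 1.

**Corollary 1:** For $d\ge80$, $n\ge20$ and $R/r\ge16d^2$, the worst-case number of rounds of every cut-and-fuse algorithm under Assumptions 1 and 2 is
$$\Omega\big(nL\,d\min\{n,d\}\ln(R/r)\big).$$
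If also $n\ge d$, the optimal worst case is $\Theta(nLd^2\ln(R/r))$, and the selection algorithm attains it.

The corollary follows from statement (ii) with $m=\min\{\lfloor n/2\rfloor,\lfloor d/8\rfloor\}$, together with Proposition 1.

### A. The instance

Set
$$\lambda=\frac md\le\frac18,\qquad D=\frac{R}{3mr}\ge1,\qquad B=D\sqrt{\lambda/8}\ \ge\ \frac{R}{3dr}.$$
Write $\theta=(s_1,\dots,s_m,y)$ with $y\in\mathbb R^{d-m}$, and put $s_0=-(s_1+\dots+s_m)$. We use the norm
$$\|\theta\|^2=D^2s_0^2+\sum_{j=1}^ms_j^2+|y|^2,$$
which is the standard Euclidean norm after a linear change of coordinates. Define
$$\varphi_1=\|\theta\|^2-2Bs_0-1,\qquad \mathbf E_1=\{\varphi_1\le0\},\qquad\mathcal H_j=\{s_j\ge0\}.$$
Node $j\le m$ has $f_j=\max\{-s_j,\varphi_1\}$, and the other nodes have $f_j=\varphi_1$. In this norm the half-spaces form a thin cone, and the initial center lies behind its apex.

The center of the ball $\mathbf E_1$ has norm at most $B/D\le1/8$, and its radius lies in $[1,\sqrt{65/64}]$. So $\mathbf E_1\supset\{\|\theta\|\le7/8\}$.

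Let $r_1=1/(2mD)$. Since $|s_j|\le\|\theta\|$, the ball of radius $r_1$ about $(r_1,\dots,r_1,0)$ lies in every $\mathcal H_j$. Its points have norm below $0.6$, so it lies in $\Theta$. The radius of $\mathbf E_1$ divided by $r_1$ is at most $3mD=R/r$. Thus Assumption 2 holds after rescaling. Cuts and fusions commute with rescaling, so we keep the present scale.

Call a quadratic a *form* if it can be written as
$$\varphi(\theta)=\sum_{j=0}^m(w_js_j^2-2b_js_j)+|y|^2-1,$$
with $w_0=D^2$ and $b_0=B$, and with $w_j\ge1$ and $b_j\ge0$ for $j\ge1$. We identify $\varphi$ with the ellipsoid $\{\varphi\le0\}$.

Minimizing subject to $\sum_{j=0}^ms_j=0$ shows that the center $c$ has $y=0$ and $s$-coordinates
$$c_j=\frac{b_j-\mu}{w_j},\qquad \mu=\frac{\sum_{j=0}^m b_j/w_j}{\sum_{j=0}^m1/w_j}\ge0 .\tag{3}$$
Let $\kappa=-\min\varphi$. Then $\varphi=\sum_{j=0}^m w_j(s_j-c_j)^2+|y|^2-\kappa$, and
$$\kappa-1=\sum_{j=0}^mw_jc_j^2=\sum_{j=0}^mb_jc_j=\min_{\nu\in\mathbb R}\sum_{j=0}^m\frac{(b_j-\nu)^2}{w_j}.\tag{4}$$

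Since $\varphi=\kappa\psi$, a fusion of forms is represented by a convex combination of them. By (1), a nontrivial cut with $\mathcal H_j$ gives the form
$$\varphi^+=\varphi+\Delta\,s_j(s_j-U),\qquad\Delta>0,\qquad\kappa^+=\eta\kappa.\tag{5}$$
Here $U>0$, because the origin is interior to the ellipsoid. The cut increases $w_j$ by $\Delta$ and $b_j$ by $\Delta U/2$.

### B. The origin stays deep inside every ellipsoid

A cut can increase $\kappa$, so a bound on $\kappa$ is not itself an invariant. We bound a one-sided version of (4) instead.

Let $A=\sqrt{5/4}$ and $\omega=A/(d+1)$. With $x_+=\max\{x,0\}$, define
$$T(\varphi)=\max_{1\le j\le m}\big(b_j-\omega\sqrt{w_j}\big)_+,\qquad N(\varphi)=\sum_{j=0}^m\frac{(T-b_j)_+^2}{w_j}.$$
Let $\mathcal K$ be the set of forms satisfying
$$b_j\le A\sqrt{w_j}\quad(1\le j\le m),\qquad N\le mA\omega+\lambda/8 .$$

**Lemma 2:** The set $\mathcal K$ contains $\varphi_1$, is convex, and is closed under cuts with $\mathcal H_1,\dots,\mathcal H_m$. Every member satisfies
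$$\kappa-1\le3\lambda/2\le3/16.\tag{6}$$

*Proof:* For $\varphi_1$ we have $T=N=0$.

*Convexity.* The square root is concave, so the conditions $b_j\le A\sqrt{w_j}$ define a convex set and $T$ is convex in $(w,b)$. The function $x^2/w$ is jointly convex, and nondecreasing in $x\ge0$. Hence $N$ is convex, and so is $\mathcal K$.

*The bound (6).* Take $\nu=T$ in (4). The terms with $b_j\le T$ sum to $N$. Any other term is at most $\omega^2$ if $j\ge1$, and at most $B^2/D^2=\lambda/8$ if $j=0$. Therefore
$$\kappa-1\le mA^2\frac{d+2}{(d+1)^2}+\frac\lambda4\le\frac{3\lambda}2 .$$

*Closure under cuts.* Cut $\varphi\in\mathcal K$ with $\mathcal H_j$. We have $h^+\le\sqrt{\kappa^+/w_j^+}$. So (2), (5), (6) and $d\ge80$ give
$$U\sqrt{w_j^+}\le\frac{d+1}d\sqrt{\kappa^+}\le\sqrt{\kappa\,\frac{d+1}{d-1}}\le A.\tag{7}$$
Consequently
$$b_j^+-b_j=\frac{\Delta U}2\le\frac{A\Delta}{2\sqrt{w_j^+}}\le A\Big(\sqrt{w_j^+}-\sqrt{w_j}\Big),$$
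which preserves the first condition.

By (2), (3) and (7),
$$b_j^+-\mu^+=\frac{w_j^+U}{d+1}\le\omega\sqrt{w_j^+}.$$
The other parameters are unchanged, so $T^+\le\max\{T,\mu^+\}$.

If $\mu^+\le T$, then $T$ does not increase and no $b_i$ or $w_i$ decreases. Hence $N^+\le N$.

If $\mu^+>T$, then $T^+\le\mu^+$. This gives $c_i^+\le\omega/\sqrt{w_i^+}$ for *every* $i\ge1$, and hence $b_i^+c_i^+\le A\omega$. Also $b_0c_0^+\le B^2/D^2$, because $\mu^+\ge0$. By (4),
$$N^+\le\sum_{i=0}^m\frac{(b_i^+-\mu^+)^2}{w_i^+}=\sum_{i=0}^mb_i^+c_i^+\le mA\omega+\frac\lambda8 .\qquad∎$$

By (4) and (6), the center of a member of $\mathcal K$ satisfies $\|c\|^2\le3/16$, so it is interior to $\mathbf E_1$. If it violates $f_j$, then $j\le m$ and the linearization of $f_j$ gives exactly $\mathcal H_j$. By induction, every ellipsoid in every execution belongs to $\mathcal K$. Moreover, node $j\le m$ cuts only with $\mathcal H_j$, and the other nodes never cut.

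### C. One node makes little progress on its own

For $1\le i\le m$, let $v_i$ be the point with $y=0$, $s_i=1$, and $s_j=-1/(m-1)$ for the other indices $j\ge1$. Then $s_0(v_i)=0$ and $\sum_iv_i=0$. For $\ell>0$, define
$$M_\ell(\varphi)=1+\max_i\varphi(\ell v_i),\qquad \mathcal S_\ell=\Big\{\varphi\in\mathcal K:\ M_\ell(\varphi)+\frac{\kappa-1}{3\lambda}\le1\Big\}.$$
Two inequalities will be used:
$$M_\ell\ge\ell^2\min_{j\ge1}w_j,\qquad M_{t\ell}\le tM_\ell\quad(0<t\le1).\tag{8}$$
The first follows by averaging over $i$. The second follows from convexity of $\varphi$ and $\varphi(0)=-1$. In particular, $\mathcal S_\ell$ grows as $\ell$ decreases.

The set $\mathcal S_\ell$ is convex, because $M_\ell$ and $\kappa$ are maxima of affine functions of $\varphi$. Each of its ellipsoids contains $\ell v_1,\dots,\ell v_m$.

**Lemma 3:** Let $\zeta=19/(md)$ and $\ell'=(1-\zeta)\ell$, and fix $j\le m$. Every form obtained from members of $\mathcal S_\ell$ by any number of fusions and of cuts with $\mathcal H_j$ belongs to $\mathcal S_{\ell'}$.

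*Proof:* We show by induction on the number of operations that each form $\varphi$ obtained lies in $\mathcal S_{\ell'}$ and has a representation
$$\varphi=\bar\varphi+as_j^2-2ps_j,\qquad\bar\varphi\in\mathcal S_\ell,\qquad0\le a\ell'\le2p.\tag{9}$$
Both properties hold for the starting forms, and both are preserved by convex combination.

Suppose that $\varphi$ results from a nontrivial cut. The ellipsoid that was cut contains $\ell'v_j$, so $U\ge\ell'$, and (5) preserves (9). Also $\varphi\in\mathcal K$ by Lemma 2. To verify the inequality defining $\mathcal S_{\ell'}$, we compare $\varphi$ directly with $\bar\varphi$.

Minimize $\varphi$ and $\bar\varphi$ over the hyperplane $\{s_j=s\}$. By (9), the minima can be written as
$$Ws^2-2\beta s-\kappa_0\qquad\text{and}\qquad\bar Ws^2-2\bar\beta s-\kappa_0,$$
with the same $\kappa_0$ and with $p=\beta-\bar\beta$. Thus
$$\kappa=\kappa_0+\beta^2/W,\qquad\bar\kappa=\kappa_0+\bar\beta^2/\bar W .$$
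In the variable $s_j$, the ellipsoid $\varphi$ has center $\beta/W$ and half-width $\sqrt{\kappa/W}$. It has just been produced by a cut, so (2) and (6) give
$$\frac{\beta^2}W=\frac\kappa{d^2}\le\frac5{4d^2},\qquad\beta\ell'=\frac{\kappa(d+1)}{d^2}\,\frac{\ell'}U\le\frac5{4d}.$$

Put $G=d\ell'(-\bar\beta)_+$. The ellipsoid $\bar\varphi$ contains $\ell'v_j$, so $\bar W\ell'^2-2\bar\beta\ell'\le\kappa_0\le5/4$. If $\bar\beta<0$, this gives $\bar W\ell'^2\le5/4$. In all cases, therefore, $\bar\beta^2/\bar W\ge4G^2/(5d^2)$. We obtain
$$p\ell'\le\frac1d\Big(G+\frac54\Big),\qquad\kappa-\bar\kappa\le\frac1{d^2}\Big(\frac54-\frac45G^2\Big).\tag{10}$$
In words, a large accumulated cut is paid for by a decrease in $\kappa$.

The added term in (9) is nonpositive at $\ell'v_j$. At $\ell'v_i$ with $i\ne j$, it equals
$$\frac{a\ell'^2}{(m-1)^2}+\frac{2p\ell'}{m-1}\le\frac{2m\,p\ell'}{(m-1)^2}\le\frac{5p\ell'}{2m},$$
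where the last step uses $m\ge10$. By (10), replacing $\bar\varphi$ with $\varphi$ increases $M_{\ell'}+(\kappa-1)/(3\lambda)$ by at most
$$\frac1{md}\Big(\frac52G-\frac4{15}G^2+\frac{25}8+\frac5{12}\Big)\le\frac1{md}\Big(\frac{375}{64}+\frac{25}8+\frac5{12}\Big)<\frac\zeta2 .$$

Finally, $X=(\bar\kappa-1)/(3\lambda)$ is at most $1/2$ by (6). Using (8),
$$M_{\ell'}(\bar\varphi)+X\le(1-\zeta)(1-X)+X\le1-\zeta/2 .$$
Adding the last two estimates gives $\varphi\in\mathcal S_{\ell'}$. ∎

### D. Proof of Theorem 1

Let $\ell_k=0.9(1-\zeta)^k$. The form $\varphi_1$ has $M_{\ell_0}\le0.9$ and $(\kappa-1)/(3\lambda)\le1/24$, so it belongs to $\mathcal S_{\ell_0}$.

Suppose that some $\varphi\in\mathcal S_{\ell_k}$ has a feasible center. Then $c_j\ge0$ for $j\ge1$, and hence $c_0\le0$. By (3), $b_j\ge\mu\ge B$ for all $j\ge1$. The definition of $\mathcal K$ gives $w_j\ge B^2/A^2$, and then (8) gives $\ell_k\le A/B$. Since $B\ge R/(3dr)$, it follows that $(1-\zeta)^k\le4dr/R$. Also $-\ln(1-\zeta)\le20/(md)$, because $md\ge800$. Thus
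$$\text{if a member of }\mathcal S_{\ell_k}\text{ has a feasible center, then }k\ge k^*.\tag{11}$$

*Proof of the first statement.* By Lemma 3 and induction, every ellipsoid computed in the first $t$ rounds belongs to $\mathcal S_{\ell_t}$. Now apply (11).

*Proof of the second statement.* Arrange nodes $m+1,\dots,n$ in a directed path. Each node $j\le m$ sends only to node $m+1$ and receives only from node $n$. Activate all these edges in the rounds divisible by $L$, and no edges otherwise. Assumption 1 holds.

Put $J=(n-m)L$. Whatever a node $j\le m$ receives by round $t$ is a fusion of $\mathbf E_1$ and of ellipsoids computed at nodes $1,\dots,m$ by round $t-J$.

We claim that everything computed by round $kJ$ lies in $\mathcal S_{\ell_k}$. This holds for $k=0$. If it holds for $k-1$, then all inputs of node $j\le m$ up to round $kJ$ lie in $\mathcal S_{\ell_{k-1}}$, and Lemma 3 applies to that node's entire computation. The remaining nodes only fuse, so the claim follows. By (11), success in round $t$ requires $\lceil t/J\rceil\ge k^*$.

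*Proof of the third statement.* Let $Q$ be the matrix of the quadratic part of a form in an orthonormal basis. Initially $Q=I$, and at most $m$ eigenvalues of $Q$ ever differ from $1$. Every ellipsoid produced contains a ball of radius $r_1=3r/(2R)$. So the eigenvalues are at most $\kappa/r_1^2\le\frac59(R/r)^2$, and
$$\det Q\le(5/9)^m(R/r)^{2m}.\tag{12}$$

A cut with a violated constraint multiplies $\det Q$ by $1+\gamma\ge e^{2/d}$. Hence a chain of such cuts has length at most $md\ln(R/r)$. On the complete graph, the selection algorithm extends such a chain by one cut per round until it succeeds.

For other networks, note that $\kappa\ge1$ always, while initially $\kappa^{d/2}\le e^{m/16}$. Volume is proportional to $(\kappa^d/\det Q)^{1/2}$. So (12) shows that every volume is at least $(r/R)^m\mathrm{Vol}(\mathbf E_1)$. Proposition 1 applies with $\Lambda=m\ln(R/r)$. ∎

### E. Exact fusion

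The minimum-volume ellipsoid $\mathrm{LJ}(K)$ containing an intersection $K$ of ellipsoids need not be a fusion of them. Consider the *exact algorithm* on the complete graph with $n=m$. In each round, every node whose constraint is violated cuts the common ellipsoid $\mathbf E_t$. All nodes then adopt $\mathbf E_{t+1}=\mathrm{LJ}(K)$, where $K$ is the intersection of their $m$ ellipsoids.

**Theorem 2:** There is an absolute constant $C$ such that, on the instance of Theorem 1 with $R/r\ge d^C$, the center of $\mathbf E_t$ in the exact algorithm is infeasible for all $t\le\frac{md}{20}\ln\frac Rr$.

*Proof:* All implied constants are absolute. Write $s_j=x_j+\rho z$, where $\sum_{j=1}^mx_j=0$ and $\rho=(m+m^2D^2)^{-1/2}\le3r/R$. Then $\|\theta\|^2=|x|^2+z^2+|y|^2$.

The instance is invariant under permutations of $x$ and orthogonal maps of $y$. The Löwner–John ellipsoid is unique, so
$$\mathbf E_t=\big\{|x|^2/a_t^2+(z-z_t)^2/Z_t^2+|y|^2/Y_t^2\le1\big\}.$$
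Initially $a_1=Z_1\le2$ and $z_1=-Bm\rho\in[-1/8,-1/d]$. While $-1/4\le z_t<0$, the center is infeasible and each node $j$ cuts with $\mathcal H_j$.

Normalize $\mathbf E_t$ to the unit ball and put $\vartheta=\rho Z_t/a_t$. Then $\mathcal H_j$ becomes
$$\{x_j+\vartheta(z+z_t/Z_t)\ge0\}.$$
Here $|z_t|\le Z_t$, because $\mathbf E_t$ contains the feasible point $\theta=0$. Let $K_\vartheta$ be the intersection of the $m$ cuts in these coordinates.

*The case $\vartheta=0$.* By symmetry, $\mathrm{LJ}(K_0)$ is centered at $0$, with one semi-axis length $a$ in $x$ and another, $Z$, in $(z,y)$. By (1), $K_0$ contains the unit ball of the $(z,y)$-space, so $Z\ge1$.

The unit inward normals $u_j$ have pairwise inner products $-1/(m-1)$. Let $\tau=e^{-1.5/(md)}$. At $\tau u_i$, the right side of (1) for each of the $m$ cuts is at most
$$\tau^2-1+\frac{2m}{(d-1)(m-1)^2}\le0 .$$
Thus $a\ge\tau$. The volume does not increase, so $a^{m-1}Z^{d-m+1}\le1$. Hence $\tau\le a\le1\le Z\le1/\tau$.

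*Small $\vartheta$.* On the ball of radius $2$, the right sides of (1) differ by $O(\vartheta)$ from those for $\vartheta=0$. The latter are convex and equal $-1$ at the origin. Therefore
$$(1-\xi)K_0\subset K_\vartheta\subset(1+\xi)K_0,\qquad\xi=O(\vartheta).$$

Rescale $\mathrm{LJ}(K_0)$ to the unit ball. In principal axes, write $(1-\xi)^{-1}\mathrm{LJ}(K_\vartheta)$ as $\{\sum_i g_i(\theta_i-e_i)^2\le1\}$. This ellipsoid contains $K_0$, and comparison of volumes gives $-\frac12\sum_i\ln g_i\le3d\xi$. Its equal-weight fusion with the unit ball also contains $K_0$, so that fusion has at least the volume of the unit ball. Together these facts give
$$\sum_i\ln\frac{1+g_i}{2\sqrt{g_i}}+d\sum_i\frac{g_ie_i^2}{2(1+g_i)}\le3d\xi .$$
All terms on the left are nonnegative. For small $d\xi$, it follows that $|\ln g_i|=O(\sqrt{d\xi})$ and $|e|=O(\sqrt\xi)$. So whenever $\vartheta$ is below a suitable fixed power of $1/d$,
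$$a_{t+1}\ge e^{-2/(md)}a_t,\qquad Z_{t+1}\le e^{2/(md)}Z_t,\qquad|z_{t+1}-z_t|=O(Z_t\sqrt\vartheta).$$

*Induction.* Take $C$ large and $t\le\frac{md}{16}\ln\frac1\rho$. These estimates inductively give $Z_t\le2\rho^{-1/8}$, $\vartheta\le\rho^{3/4}$ and
$$|z_t-z_1|=O\big(d^2\rho^{1/4}\ln(1/\rho)\big)<1/d .$$
Thus $z_t$ stays in $[-1/4,0)$. Finally, $\frac1{16}\ln\frac1\rho\ge\frac1{20}\ln\frac Rr$. ∎

## V. EXAMPLE: A PROBLEM ON WHICH FUSION HELPS

Theorem 1 does not follow from a sequential lower bound by a general simulation argument. On the following box, which is modeled on the classical slow examples [7], [8], fusion saves a factor of order $d$.

**Proposition 2:** Let $d\ge10$ and $0<r\le1/(9d^2)$. Give each of $2d$ nodes one of the constraints $\pm\theta_i\le r$, and let $\mathbf E_1$ be the unit ball centered at $(1/d,\dots,1/d)$. On any network, the selection algorithm needs at least $\frac{d(d-1)}2\ln\frac1{2dr}$ rounds. On the complete graph, some cut-and-fuse algorithm succeeds within $(d+1)\ln\frac1{2dr}+2$ rounds.

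*Proof:* Along a chain of cuts the ellipsoids remain axis-parallel. Denote their semi-axes by $h_i$. By (2), after a cut in coordinate $i$ the opposite constraint is violated by $h_i/d-2r$, if this is positive.

Inductively, every depth lies in $(0,1/d]$. Indeed, such a cut has $\eta\ge1$, so it does not shorten the other semi-axes, and it does not move the other coordinates of the center. It multiplies $h_i$ by a factor between $\frac{d-1}{d+1}$ and $\frac d{d+1}$.

Coordinate $i$ becomes feasible exactly when a cut in that coordinate leaves $h_i\le2dr$. This takes at least $\frac{d-1}2\ln\frac1{2dr}$ cuts for each $i$. The selection algorithm extends a chain by at most one cut per round, which proves the first claim.

For the second claim, let the two nodes of each coordinate $i$ run their own chain and broadcast its ellipsoids. Each chain ends within $(d+1)\ln\frac1{2dr}+1$ rounds. The two ellipsoids preceding the last have $h_i\le3dr$, and their centers lie on opposite sides of $\theta_i=0$.

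Choose a convex combination $\psi_i$ of their quadratics whose minimizer has $\theta_i=0$. The coefficient of $\theta_i^2$ in $\psi_i$ is at least $(3dr)^{-2}$. In every other coordinate the coefficient is at most $1$ and the minimizer is $1/d$. The fusion defined by $\sum_i\psi_i$ therefore has its center in $[0,9d^2r^2]^d\subset\Theta$. ∎

## VI. CONCLUSION

For $n\ge d\ge80$ and $R/r\ge16d^2$, the selection rule of [1] is worst-case optimal up to a constant among all cut-and-fuse algorithms. On our instance, unlimited fusion on a complete graph needs as many rounds, up to a constant, as one processor needs cuts. A better worst-case order therefore requires an operation outside the class, such as exchanging constraints.

Two questions remain open. Theorem 2 treats exact Löwner–John fusion only under the synchronous schedule, and we do not know whether the bound holds for all schedules. For $n\ll d$ and general convex local sets, a factor $d/n$ separates Corollary 1 from Proposition 1.
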